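# How many linear statistics does a jump-detecting procedure need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spline test of Ma and Yang (2011) looks for jumps in an otherwise $p$ times differentiable regression function through about $n^{1/(2p+1)}$ linear statistics of the $n$ responses. We find, up to constants, the smallest jump detectable from $N$ linear statistics, for every $N$ above a constant. The design is uniform, the noise level and bounds on the function and its $p$th derivative are given, and jumps are a fixed distance from each other and from the endpoints. Until it reaches the full-data rate $(\log n/n)^{p/(2p+1)}$, the answer is $N^{-p}$ for splines with nonrandom knots, $N^{-(p+1)/(2p)}(\log N/n)^{(p-1)/(2p)}$ for the best nonrandom basis, and $N^{-1/2}n^{-(2p-1)/(4p+2)}$ when the statistics may be randomised and chosen sequentially. Hence the exponent $1/(2p+1)$ cannot be lowered without losing sensitivity. Below it, splines are rate-optimal among nonrandom bases for $p=1$ but not for $p\ge2$.

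**Keywords:** B spline; jump points; linear sketch; minimax lower bound; number of knots; sieve

**AMS Subject Classification:** 62G08; 62G10; 62C20

## 1. Introduction

A regression sample is often reduced to a short list of fitted coefficients before any inference is made. The reduction saves computing and storage, but it may erase a small jump in the regression function. We consider i.i.d. observations $\{(X_i,Y_i)\}_{i=1}^n$ from the model
$$Y=m(X)+\sigma\varepsilon, \tag{1}$$
in which $m$ is a $p$ times differentiable function on $[0,1]$ plus, possibly, finitely many steps.

Many detection methods are available when the whole sample can be used. See Müller (1992) and Wu and Chu (1993) for kernels, Wang (1995) for wavelets, Spokoiny (1998) for local polynomials, Wu and Zhou (2019) for multiscale filters and Qiu (2005) for a survey. Ma and Yang (2011) obtained a fast test from a single least squares spline fit, constant for $p=1$ and linear for $p=2$, and derived its null limit with $n^{1/(2p+1)+o(1)}$ knots. Their statistic uses the responses only through that many linear combinations. We ask how far this number can be reduced, and whether another basis would make better use of it.

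Related questions have been studied for random projections. Yang, Pilanci, and Wainwright (2017) treated kernel ridge estimation. Closest to our work is Liu, Shang, and Cheng (2018), who found the number of projections with which a kernel ridge test of a simple null hypothesis attains the minimax $L^2$ rate. Their converse concerns that statistic and a particular projection. Arias-Castro (2012) gave lower bounds for detecting a vector from adaptive linear measurements, each carrying fresh noise, and Cao, Thompson, Wang, and Xie (2015) studied change detection in a sequence of projected vectors. In our problem all measurements share the same noise, and an unknown smooth curve can cancel the trace that a jump leaves in them.

Theorem 2.1 gives matching lower and upper bounds for splines, for arbitrary nonrandom bases and for sequentially chosen statistics. We are not aware of earlier lower bounds for jump detection over either of the last two classes.

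Several ideas are borrowed. Reading jumps from Fourier coefficients is classical; see Lombard (1988) and Gelb and Tadmor (1999). Adding coordinates with random signs is the device of Charikar, Chen, and Farach-Colton (2004). Our sequential lower bound adapts the communication argument of Bar-Yossef, Jayram, Kumar, and Sivakumar (2004). Price and Woodruff (2013) transferred such arguments to linear measurements by rounding, at a logarithmic cost, which we avoid by using a theorem of Ball (1989).

Section 2 gives the three rates, Section 3 describes tests attaining them, and Section 4 contains examples. The proofs are in the Appendices.

## 2. Main results

Let $1_\tau$ be the indicator of $[\tau,1]$. Write $\mathbf X$ and $\mathbf Y$ for the vectors of design points and responses, and $f(\mathbf X)=(f(X_1),\dots,f(X_n))^{\rm T}$. Fix integers $p,q\ge1$ and positive numbers $\sigma,L,B,\Delta,\alpha,\beta$ with $\Delta\le1/4$ and $\alpha+\beta<1$. We work under the following assumptions.

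(A1) $m=m_0+\sum_{l=1}^kc_l1_{\tau_l}$ for some $k\ge0$, where $m_0\in C^{(p)}[0,1]$, $\|m_0^{(p)}\|_\infty\le L$ and $\|m\|_\infty\le B$.

(A2) The points $0<\tau_1<\dots<\tau_k<1$, including $0$ and $1$, are at least $\Delta$ apart.

(A3) $X$ has the uniform law on $[0,1]$.

(A4) $E(\varepsilon|X)=0$, $E(\varepsilon^2|X)=1$ and $E(|\varepsilon|^{2+\eta}|X)\le C_\eta$, where $\eta>1$ and $C_\eta$ are fixed and $C_\eta$ is large enough to admit $N(0,1)$ errors.

Assumptions (A3) and (A4) are those of Ma and Yang (2011). Assumptions (A1) and (A2) add to their mean function the bounds needed for uniform statements. We test
$$\mathcal H_0:\ k=0\qquad\text{against}\qquad\mathcal H_1(c):\ k\ge1,\ \max_l|c_l|\ge c .$$

Every test below may use $\mathbf X$, the fixed constants and an independent random seed. It sees $\mathbf Y$ only through $N$ exact real numbers $a_1^{\rm T}\mathbf Y,\dots,a_N^{\rm T}\mathbf Y$. We call the $a_t\in R^n$ *queries* and distinguish three nested classes.

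* In a *sequential test*, $a_t$ is any measurable function of $\mathbf X$, the seed and the previous answers.
* In a *fixed-basis test*, $a_t=\phi_t(\mathbf X)$ for nonrandom Borel functions $\phi_1,\dots,\phi_N$, which may depend on $n$. Equivalently, the test sees the least squares fitted values for this basis.
* In a *spline test*, the $\phi_t$ span the splines of order $q$ (degree $q-1$) with at most $N-q$ nonrandom interior knots, placed arbitrarily.

The test in Theorem 2.1 of Ma and Yang (2011) is a spline test with $q=p$. Our $N$ is the dimension of the spline space, whereas theirs counts the interior knots.

Let $\rho_{\rm seq}$, $\rho_{\rm fix}$ and $\rho_{\rm spl}$ be the infimum of those $c$ for which the respective class contains a test with level at most $\alpha$ on $\mathcal H_0$ and power at least $1-\beta$ on $\mathcal H_1(c)$, uniformly under (A1)–(A4). Put
$$r_n=(\log n/n)^{p/(2p+1)},\qquad N_*=\lfloor(n/\log n)^{1/(2p+1)}\rfloor,\qquad M_*=\lceil n^{1/(2p+1)}\rceil .$$
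The letter $C$, and the constants implicit in $\asymp$ and $\gtrsim$, depend only on the fixed constants above.

**THEOREM 2.1** *Under Assumptions* (A1)–(A4) *there are constants $n_0,N_0$ such that, uniformly in $n\ge n_0$ and $N\ge N_0$,*
$$\rho_{\rm spl}\asymp N^{-p}+r_n, \tag{2}$$
$$\rho_{\rm fix}\asymp N^{-(p+1)/(2p)}\Big(\frac{\log N}{n}\Big)^{(p-1)/(2p)}+r_n, \tag{3}$$
$$\rho_{\rm seq}\asymp N^{-1/2}\,n^{-(2p-1)/(4p+2)}+r_n. \tag{4}$$
*The lower bounds already hold for normal errors and a single jump in $[1/4,3/4]$.*

The term $r_n$ is the familiar rate for unrestricted tests. The content of the theorem lies in the terms involving $N$.

**COROLLARY 2.2** *Under the same assumptions, let $N=N(n)\ge N_0$. Each of $\rho_{\rm spl}=O(r_n)$ and $\rho_{\rm fix}=O(r_n)$ holds if and only if $N\gtrsim(n/\log n)^{1/(2p+1)}$. Moreover, $\rho_{\rm seq}=O(r_n)$ if and only if $N\gtrsim n^{1/(2p+1)}(\log n)^{-2p/(2p+1)}$.*

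For (2) and (4) this is immediate. The first term of (3) has order $r_n$ at $N=N_*$, and its product with $N^{1/p}$ is nonincreasing for $N\ge3$, which gives the remaining claim.

Thus no choice of linear statistics lowers the exponent in the number of knots used by Ma and Yang while keeping the full-data rate. With fewer statistics, their two cases behave differently. For $p=1$, rates (2) and (3) coincide, so no nonrandom basis improves on the constant spline by more than a constant factor. For $p\ge2$ and $N\le n^a$ with $a<1/(2p+1)$, splines of any fixed order lose a power of $n$ to the best basis.

The lower bound in (3) requires no regularity of the basis. Its idea is to round off steps at $M\ge N$ locations. As seen by $N$ linear functionals, most of the rounded steps equal a combination of all $M$ of them with coefficients of order $N/M$. Such a combination has a small $p$th derivative, so $m_0$ can cancel it. What remains of the jump is narrow, and the basis captures too little of it to overcome the noise.

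We do not determine sharp constants, nor the exact rate for queries that are random but not sequential, which lies between (4) and (3).

## 3. Implementation

All three tests are built from contrasts
$$Z_{J,j}=n^{-1}\sum_{i=1}^nY_i\psi_{J,j}(X_i),$$
indexed by an integer $J\ge J_0=2(p+q+3)/\Delta$ and having a frequency $\omega\ge J$. Let $b$ be the cardinal B spline of order $p+q$, supported on $[0,p+q]$. The *spline contrasts* have $\omega=J$ and
$$\psi_{J,j}(x)=Jb^{(p)}(Jx-j),\qquad0\le j\le J-p-q. \tag{5}$$
These functions are splines of order $q$ with $J-1$ equally spaced interior knots. Next, let $w\in C^\infty(R)$ equal $1$ on $[1,2]$ and vanish outside $(0,3)$. The *oscillating contrasts* have
$$\psi_{J,j}(x)=\omega^{1-p}\frac{d^p}{dx^p}\{w(Jx-j)e^{{\rm i}\omega x}\},\qquad0\le j\le J-3, \tag{6}$$
and cost two real queries each. For either family, put
$$d(J,\omega)=\frac{\omega^{1-p}}J+\omega\Big(\frac{\log J}{nJ}\Big)^{1/2}.$$
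The constants $C_1,C_2,C_3,t_0$ below are chosen in Appendix 1.

*Spline test.* Use (5) with $J=\min(N-q+1,N_*)$. Reject if $\max_j|Z_{J,j}|>C_1d(J,J)$.

*Fixed-basis test.* Use (6) with $J=\min(\lfloor N/2\rfloor,N_*)$ and $\omega=\{n/(J\log J)\}^{1/(2p)}$. Reject if $\max_j|Z_{J,j}|>C_1d(J,\omega)$.

*Sequential test.* If $N>M_*$, use the spline test. Otherwise call the spline contrasts with $J=M_*$ *fine*, and those with $J=N_*$ *coarse*. Let $K=\lceil C_3M_*/N\rceil$ and $\lambda=C_2K^{1/2}M_*^{-p}$. Split the fine contrasts into consecutive groups of size $K$, the last possibly smaller, and treat each group as follows.

1. In rounds $t=1,\dots,K$, query the sum of its contrasts with fresh independent symmetric signs. Record a hit if the answer has modulus at least $\lambda$.
2. Discard the group at the first round $t\ge t_0$ by which there have been at most $t/4$ hits.
3. If the group is never discarded, query every coarse contrast whose support meets the support of one of its members.

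Reject if a coarse contrast so queried exceeds $C_1d(N_*,N_*)$ in modulus. Also stop and reject if the procedure calls for more than $N$ queries in total. Otherwise accept.

## 4. Examples

### 4.1. *The cases $p=1$ and $p=2$*

Table 1 evaluates Theorem 2.1 in the two cases considered by Ma and Yang.

Table 1. Order of the smallest detectable jump, with logarithms omitted.

| $p$ | $N$ | Splines | Best fixed basis | Sequential |
|---|---|---|---|---|
| 1 | large constant | $1$ | $1$ | $n^{-1/6}$ |
| 1 | $n^{1/6}$ | $n^{-1/6}$ | $n^{-1/6}$ | $n^{-1/4}$ |
| 1 | $n^{1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| 2 | large constant | $1$ | $n^{-1/4}$ | $n^{-3/10}$ |
| 2 | $n^{1/10}$ | $n^{-1/5}$ | $n^{-13/40}$ | $n^{-7/20}$ |
| 2 | $n^{1/5}$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |

### 4.2. *A test with two basis functions*

For a single jump and $p\ge2$, one sine and one cosine suffice. Let $g(x)=\{x(1-x)\}^p$, $\omega=n^{1/(2p)}$ and
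$$T_n=\frac{2\,\big|\sum_{i=1}^nY_i\,g(X_i)e^{{\rm i}\omega X_i}\big|^2}{\sum_{i=1}^nY_i^2g^2(X_i)} .$$

**PROPOSITION 4.1** *Assume* (A3), (A4) *and $p\ge2$. Let $m=m_0+\gamma n^{-(p-1)/(2p)}1_\tau$ with fixed $m_0\in C^{(p)}[0,1]$, $\gamma\in R$ and $\tau\in(0,1)$. Then $T_n$ converges in law to a $\chi^2_2$ variable with noncentrality $2\gamma^2g^2(\tau)/V$, where $V=\int_0^1g^2(m_0^2+\sigma^2)$.*

In particular, $\exp(-T_n/2)$ is an asymptotic $p$-value for each fixed smooth $m$, and it requires no knowledge of $L$, $B$ or $\sigma$. The denominator of $T_n$ is not linear in $\mathbf Y$, but it serves only to estimate the variance. Under (A1), replacing it by $n(B^2+\sigma^2)\int g^2$ gives an asymptotically conservative fixed-basis test with $N=2$.

## Appendix 1

### A.1. *Preliminaries*

In all the appendices $n$ is large, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. Inequalities between symmetric matrices refer to the semidefinite order.

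**LEMMA A1** *In both families* (5) *and* (6), *$\|\psi_{J,j}\|_\infty\le C\omega$, each support lies in an interval of length at most $\min(C/J,\Delta/2)$, and each point lies in at most $C$ supports. Under $\mathcal H_0$, $|EZ_{J,j}|\le C\omega^{1-p}/J$. Under* (A1)–(A4), *each $\tau_l$ lies in the support of some $\psi_{J,j}$ with*
$$|EZ_{J,j}|\ge|c_l|/C-C\omega^{1-p}/J .$$

*Proof* The first claims follow from the definitions and $\omega\ge J\ge J_0$. We have $EZ_{J,j}=\int\psi_{J,j}m$, and $p$ integrations by parts give $|\int\psi_{J,j}m_0|\le C\omega^{1-p}/J$. Since $\int\psi_{J,j}=0$, Assumption (A2) shows that a contrast whose support contains $\tau_l$ receives nothing from the other steps.

For (6), choose $j$ with $J\tau_l-j\in[1,2]$. Then $|\int\psi_{J,j}1_{\tau_l}|=1$. For (5), this integral has modulus $|b^{(p-1)}(J\tau_l-j)|$. For any integer $i$, the function $\sum_{j\in Z}(j-i)^{p-1}b(x-j)$ is a monic polynomial of degree $p-1$ (de Boor 2001, Chapter IX). Hence
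$$\sum_j(j-i)^{p-1}b^{(p-1)}(x-j)=(p-1)! .$$
Taking $x=J\tau_l$ and $i=\lfloor x\rfloor$ gives a $j$ with $|b^{(p-1)}(x-j)|\ge(p+q)^{-p}$. In both families $j$ is in the permitted range, by (A2). ∎

Let $D_n=n^{1/3}/\log n$. A bar indicates that each $\varepsilon_i$ has been replaced by $\varepsilon_i1\{|\varepsilon_i|\le D_n\}$. This changes the sample with probability at most $nC_\eta D_n^{-2-\eta}=o(1)$.

**LEMMA A2** *Let $J_0\le J\le M_*$, $\nu=\omega(nJ)^{-1/2}$ and $\delta>0$. There is a constant $C_\delta$ such that, under* (A1)–(A4),
$$P(|Z_{J,j}-EZ_{J,j}|>C_\delta\nu)\le\delta,\qquad P\{\max_j|Z_{J,j}-EZ_{J,j}|>C_\delta\nu(\log J)^{1/2}\}\le\delta .$$
*There is also a constant $C_2$ such that, under $\mathcal H_0$, for every $K\ge1$ and every set $G$ of at most $K$ fine contrasts,*
$$P\Big(\sum_{j\in G}\bar Z_{M_*,j}^2>C_2^2KM_*^{-2p}/16\Big)\le1/K. \tag{7}$$

*Proof* Each contrast has variance at most $C\nu^2$, which gives the first bound. Truncation moves its mean by at most $C(\omega/J)D_n^{-1-\eta}\le C\nu$. As $J\le2n^{1/3}$, the summands of $\bar Z_{J,j}$ are bounded by $C\omega D_n/n\le C\nu(\log J)^{-1/2}$. Bernstein's inequality gives, for $t\ge1$,
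$$P\{|\bar Z_{J,j}-E\bar Z_{J,j}|>t\nu(\log J)^{1/2}\}\le4J^{-t/C}.$$
A union bound proves the second claim.

For (7), note that $\nu\asymp M_*^{-p}$. Write $(\bar Z_{M_*,j}-E\bar Z_{M_*,j})_{j\in G}=\sum_iW_i$ with i.i.d. centred vectors $W_i$ of covariance $\Gamma$. Bounded overlap of the supports gives $\|\Gamma\|\le C\nu^2/n$ and $|W_i|\le C\nu$. Thus $S=|\sum_iW_i|^2$ satisfies $ES\le CK\nu^2$ and
$${\rm var}\,S\le nE|W_1|^4+2n^2{\rm tr}\,\Gamma^2\le CK\nu^4 .$$
Since $|E\bar Z_{M_*,j}|\le C\nu$ under $\mathcal H_0$, Chebyshev's inequality proves (7). ∎

### A.2. *Proof of the upper bounds in Theorem 2.1*

Take $\delta=\min(\alpha,\beta)/3$. By Lemmas A1 and A2, for large $C_1$ the test $\max_j|Z_{J,j}|>C_1d(J,\omega)$ has level at most $\delta$. If $|c_l|\ge Cd(J,\omega)$ with $C$ large, then with probability at least $1-\delta$ the threshold is exceeded by a contrast whose support contains $\tau_l$.

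For $J\le N_*$ we have $J^{2p+1}\log J\le n$. Hence $d(J,J)\le2J^{-p}$, which proves the upper bound in (2). For the fixed-basis test, the same inequality gives $\omega\ge J$, and $d(J,\omega)=2\omega^{1-p}/J$. This proves the upper bound in (3).

For (4), the case $N>M_*$ follows from (2). Let $N\le M_*$, and choose an integer $t_0$ with $\sum_{t\ge t_0}e^{-t/8}\le\delta$.

*Level.* Run the procedure on the truncated sample with no limit on queries. Call a group *light* if the sum of squares of its contrasts is at most $\lambda^2/16$. Given the data, a light group scores hits independently, each with probability at most $1/16$. By Hoeffding's inequality it survives round $t\ge t_0$ with probability at most $e^{-t/16}$. By (7), the expected number of rounds for any group is therefore at most $t_0+16+K\cdot K^{-1}$.

Step 3 costs at most $CK$ queries and occurs only after $K$ rounds. So the expected cost of a group is bounded by a constant not depending on $C_3$. For $N\ge C_3$ there are at most $2N/C_3$ groups. By Markov's inequality, a large $C_3$ makes the probability of needing more than $N$ queries at most $\delta$. The level is at most $2\delta+o(1)\le\alpha$.

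*Power.* Let $|c_l|\ge C(\lambda+r_n)$ with $C$ large. By Lemma A1 and the first bound of Lemma A2, with probability at least $1-\delta$ a fine contrast whose support contains $\tau_l$ has modulus at least $\lambda$. Its group then scores each hit with probability at least $1/2$, because $\max(|a+z|,|a-z|)\ge|z|$. The group is discarded with probability at most $\sum_{t\ge t_0}e^{-t/8}\le\delta$.

If it is not discarded, either the queries run out or all coarse contrasts whose support contains $\tau_l$ are queried. Hence the power is at least $1-3\delta$. Finally, $\lambda\le CN^{-1/2}M_*^{1/2-p}$, as required. ∎

### A.3. *Proof of Proposition 4.1*

The derivatives of $gm_0$ of order below $p$ vanish at $0$ and $1$. Integration by parts and the Riemann–Lebesgue lemma give
$$\int_0^1gm_0e^{{\rm i}\omega x}dx=o(n^{-1/2}),\qquad\Big|\int_\tau^1ge^{{\rm i}\omega x}dx\Big|=\frac{g(\tau)+o(1)}\omega .$$
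So the mean of $n^{-1/2}\sum_iY_ig(X_i)e^{{\rm i}\omega X_i}$ has modulus tending to $|\gamma|g(\tau)$. By the same lemma, the covariance matrix of its real and imaginary parts tends to $(V/2)\mathbf I$. Lyapunov's central limit theorem applies by (A4), and the limiting law is rotation invariant. The denominator of $T_n$, divided by $n$, tends to $V$ in probability. ∎

## Appendix 2

### B.1. *Preliminaries*

From now on the errors are $N(0,1)$ and independent of $X$. We put $\delta=(1-\alpha-\beta)/10$ and let $\kappa\in(0,1)$ be a sufficiently small constant. To prove $\rho\ge c$, it suffices to find, for each test in the class, priors on $\mathcal H_0$ and $\mathcal H_1(c)$ such that the acceptance probability drops by at most $9\delta$ from the first to the second.

Fix a nondecreasing $H\in C^\infty(R)$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For an integer $M$, let $h=1/(2M)$ and, for $1\le j\le M$,
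$$x_j=\tfrac14+(j-1)h,\qquad H_j(x)=H\{(x-x_j)/h\},\qquad R_j=1_{x_j}-H_j .$$
Both $R_j$ and $H_j^{(p)}$ vanish outside the *cell* $[x_j,x_j+h)$, and $0\le R_j\le1$. In particular,
$$\Big\|\sum_j\theta_jH_j^{(p)}\Big\|_\infty\le CM^p\max_j|\theta_j| . \tag{8}$$
For $M\le M_*$, Chernoff's bound for the cell counts gives
$$P\{\max_j|R_j(\mathbf X)|^2>n/M\}\le Me^{-n/(6M)}\le\delta. \tag{9}$$

The next lemma is the usual second moment method (Ingster and Suslina 2003). See Andoni, Nguyen, Polyanskiy, and Wu (2013) for a similar use with linear sketches.

**LEMMA B1** *Let $D>1$ and $0<\gamma\le1/2$. Suppose that $v_1,\dots,v_s\in R^n$ satisfy*
$$|v_j|^2\le\gamma\log D,\qquad s^{-1}\sum_jv_jv_j^{\rm T}\le(\gamma\log D/D)\,\mathbf I .$$
*Then the uniform mixture of the laws $N(\pm v_j,\mathbf I)$ is within $\gamma$ of $N(0,\mathbf I)$ in total variation.*

*Proof* Since $\cosh x-1\le x^2e^{|x|}$, the $\chi^2$ divergence satisfies
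$$s^{-2}\sum_{j,j'}\{\cosh(v_j^{\rm T}v_{j'})-1\}\le D^\gamma s^{-2}\sum_{j,j'}(v_j^{\rm T}v_{j'})^2\le\gamma^2D^{-1/2}\log^2D\le4\gamma^2 .$$
Total variation is at most half its square root. ∎

**LEMMA B2** *The bound $\rho\ge r_n/C$ holds even for tests that use all the data.*

*Proof* Take $M=N_*$ and $c=\kappa M^{-p}$. By (8), the functions $\pm cR_j$ belong to $\mathcal H_1(c)$. Outside the event in (9), the vectors $cR_j(\mathbf X)/\sigma$ are orthogonal with squared norms at most $C\kappa^2\log M$. Compare their mixture with $m=0$ by Lemma B1, conditionally on $\mathbf X$ and with $D=M$. ∎

### B.2. *Two lemmas on arbitrary bases*

Let $\phi=(\phi_1,\dots,\phi_N)^{\rm T}$, let $\Phi$ be the $n\times N$ matrix with rows $\phi(X_i)^{\rm T}$, and let $\Pi$ be the orthogonal projection on its column space. Since $\Phi^{\rm T}\Pi=\Phi^{\rm T}$, the answers seen by a fixed-basis test are, given $\mathbf X$, a function of a vector with law
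$$N\{\Pi m(\mathbf X),\sigma^2\mathbf I\}. \tag{10}$$
The priors may not depend on $\mathbf X$, so we need a nonrandom substitute for $\Pi$. The theoretical Gram matrix will not serve for a general basis, and we use a scatter matrix of the type introduced by Maronna (1976).

**LEMMA B3** *Let $N\le n$ and let $\phi$ be any Borel function. There exist a nonrandom linear map $\Lambda:L^2[0,1]\to R^N$ with $\|\Lambda\|\le1$, a design event $\mathcal E$ with $P(\mathcal E)\ge1-\delta$, and an $n\times N$ matrix $T=T(\mathbf X)$ with $\|T\|^2\le2n$ on $\mathcal E$, such that for every bounded Borel $f$,*
$$E\{1_{\mathcal E}|\Pi f(\mathbf X)-T\Lambda f|^2\}\le57N\log(3N/\delta)\|f\|_\infty^2 .$$

*Proof* Setting $\phi$ to zero where $|\phi|$ exceeds a sufficiently high level changes $\Phi$ with probability at most $\delta/3$. We exclude that event and assume $\phi$ bounded. For $\zeta>0$, put $G=\Phi^{\rm T}\Phi+n\zeta\mathbf I$ and $\Pi_\zeta=\Phi G^{-1}\Phi^{\rm T}$. For each design, $\Pi_\zeta\to\Pi$ as $\zeta\to0$. Fix $\zeta$ so that $\|\Pi_\zeta-\Pi\|\le n^{-1/2}$ outside a second event of probability at most $\delta/3$.

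Let $s=n/\{16\log(3N/\delta)\}\ge1$, and consider the equation
$$\Sigma=\zeta\mathbf I+\int_0^1\min(1,s/\ell)\,\phi\phi^{\rm T},\qquad\ell=\phi^{\rm T}\Sigma^{-1}\phi. \tag{11}$$
Its right side maps the compact convex set $\{\zeta\mathbf I\le\Sigma\le(\zeta+\sup|\phi|^2)\mathbf I\}$ continuously into itself. Brouwer's theorem gives a solution. Multiplying (11) by $\Sigma^{-1}$ and taking traces shows that $\int\min(\ell,s)\le N$. So the set $S=\{\ell>s\}$ has measure at most $N/s$.

Put $\chi=\Sigma^{-1/2}\phi1_{S^c}$ and $\Lambda f=\int\chi f$. By (11), $\int\chi\chi^{\rm T}\le\mathbf I$. Hence $\|\Lambda\|\le1$ and $\int|\chi|^2\le N$.

The matrix Chernoff bound (Tropp 2012, Theorem 1.1) implies that a sum of $n$ i.i.d. positive semidefinite $N\times N$ matrices, with mean $\mathbf I$ and norm at most $R$, dominates $n\mathbf I/2$ with probability at least $1-Ne^{-n/(8R)}$. Apply it with $R=2s$ to
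$$\Sigma^{-1/2}\big[\zeta\mathbf I+\min\{1,s/\ell(X_i)\}\phi(X_i)\phi(X_i)^{\rm T}\big]\Sigma^{-1/2}.$$
It follows that $G\ge n\Sigma/2$ outside a third event of probability at most $\delta/3$. Let $\mathcal E$ be the event that none of the three exceptions occurs, and set $T=n\Phi G^{-1}\Sigma^{1/2}$. On $\mathcal E$,
$$T^{\rm T}T\le n^2\Sigma^{1/2}G^{-1}\Sigma^{1/2}\le2n\mathbf I .$$
Finally,
$$\Pi f(\mathbf X)-T\Lambda f=(\Pi-\Pi_\zeta)f(\mathbf X)+\Pi_\zeta(f1_S)(\mathbf X)+T\Big\{n^{-1}\sum_i\chi(X_i)f(X_i)-\Lambda f\Big\}.$$
On $\mathcal E$, the mean squares of the three terms are at most $\|f\|_\infty^2$ times $1$, $nN/s$ and $2N$, respectively. This gives the stated bound. ∎

The following fact is a dual form of the bound on $\ell_1$ leverage scores; compare Dasgupta, Drineas, Harb, Kumar, and Mahoney (2009).

**LEMMA B4** *For any $u_1,\dots,u_M\in R^d$ there are numbers $\theta_{ji}$ such that $u_j=\sum_i\theta_{ji}u_i$ for all $j$ and $\sum_j\max_i|\theta_{ji}|\le d$.*

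*Proof* Give the space $F=\{(v^{\rm T}u_i)_{i\le M}:v\in R^d\}$ the $\ell_1$ norm. By Auerbach's lemma, it has a basis of at most $d$ unit vectors $y^r$ whose coordinate functionals have norm one. By the Hahn–Banach theorem, these functionals are represented by vectors $z^r\in[-1,1]^M$. With $\theta_{ji}=\sum_ry_j^rz_i^r$, every $y\in F$ satisfies $y_j=\sum_i\theta_{ji}y_i$, which is the first claim. Also $\sum_j\max_i|\theta_{ji}|\le\sum_r\sum_j|y_j^r|\le d$. ∎

### B.3. *Proof of the lower bound in* (3)

By Lemma B2 we may assume $3\le N\le N_*$. Let
$$\omega=\{n/(N\log N)\}^{1/(2p)}\ge N,\qquad M=N\lceil\omega/N\rceil\in[\omega,2\omega],\qquad c=\kappa\,\omega^{1-p}/N .$$
Then $c$ is $\kappa$ times the first term of (3), and
$$cNM^{p-1}\le2^{p-1}\kappa,\qquad nc^2N/M^2\le\kappa^2\log N,\qquad c\le\kappa/N. \tag{12}$$

Take $\Lambda,T,\mathcal E$ from Lemma B3. Divide the cells into $N$ runs of $M/N$ consecutive cells. Let $e(j)\in R^N$ be the coordinate vector indicating the run of cell $j$, and apply Lemma B4 to $u_j=(\Lambda H_j,e(j))\in R^{2N}$.

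The $R_j$ are orthogonal in $L^2$ with squared norms at most $h$. Bessel's inequality therefore gives
$$\sum_j(\Lambda R_j)(\Lambda R_j)^{\rm T}\le h\mathbf I,\qquad\sum_j|\Lambda R_j|^2\le Nh. \tag{13}$$
By Markov's inequality, there is a set $\mathcal J$ of at least $M/2$ indices $j$ for which
$$\max_i|\theta_{ji}|\le8N/M,\qquad|\Lambda R_j|^2\le4Nh/M. \tag{14}$$
For $j\in\mathcal J$, define
$$f_j=1_{x_j}-\sum_i\theta_{ji}H_i=R_j+\Big(H_j-\sum_i\theta_{ji}H_i\Big).$$

The first $N$ coordinates of the identity $u_j=\sum_i\theta_{ji}u_i$ give $\Lambda f_j=\Lambda R_j$. The last $N$ show that the coefficients in the bracket sum to zero within each run. At any point $x$, runs lying wholly to one side of $x$ thus contribute nothing to the bracket. The run containing $x$ contributes at most $1+8$ in modulus. Hence $\|f_j\|_\infty\le10$. Together with (8), (12) and (14), this shows that $\pm cf_j\in\mathcal H_1(c)$ for small $\kappa$.

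Compare $m=0$ with the uniform prior on $\{\pm cf_j:j\in\mathcal J\}$. Put $v_j=cT\Lambda R_j/\sigma$. On $\mathcal E$, (12)–(14) give
$$|v_j|^2\le\frac{4nc^2N}{\sigma^2M^2}\le\frac{4\kappa^2}{\sigma^2}\log N,\qquad\frac1{\#\mathcal J}\sum_{j\in\mathcal J}v_jv_j^{\rm T}\le\frac{2nc^2}{\sigma^2M^2}\,\mathbf I\le\frac{2\kappa^2\log N}{\sigma^2N}\,\mathbf I .$$
So Lemma B1 applies with $D=N$ and $\gamma=4\kappa^2/\sigma^2$.

Replacing the mean $\sigma v_j$ by the true mean $c\Pi f_j(\mathbf X)$ in (10) costs at most $c|\Pi f_j(\mathbf X)-T\Lambda f_j|/\sigma$ in total variation. By Lemma B3 and (12), the expectation of this cost on $\mathcal E$ is at most $Cc\{N\log(3N/\delta)\}^{1/2}\le C\kappa$. The two acceptance probabilities differ by at most $\delta+4\kappa^2/\sigma^2+C\kappa\le9\delta$. ∎

### B.4. *Proof of the lower bound in* (2)

Again assume $N\le N_*$, and take $M=N+1$. Some cell $j$ has no knot in its interior. Fix $g\in C^\infty(R)$, with compact support in $(0,1)$, such that $1-H-g$ is orthogonal on $[0,1]$ to all polynomials of degree below $q$. Let
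$$f(x)=R_j(x)-g\{(x-x_j)/h\},\qquad c=\kappa N^{-p}.$$
Then $cf\in\mathcal H_1(c)$.

Let $\chi$ be the vector of the $q$ orthonormal polynomials of degree below $q$ on the cell, extended by zero, so that $|\chi|^2\le C/h$. Put $G=\sum_i\chi(X_i)\chi(X_i)^{\rm T}$ and $W=\sum_i\chi(X_i)f(X_i)$. Since $E\|G/n-\mathbf I\|^2\le C/(nh)=o(1)$, the event $G\ge n\mathbf I/2$ has probability at least $1-\delta$.

Each spline is a polynomial on the cell, and $f$ vanishes elsewhere. Hence $|\Pi f(\mathbf X)|^2\le W^{\rm T}G^{-1}W\le2|W|^2/n$ on this event. As $\int\chi f=0$, we have $E|W|^2\le Cn$. By (10), the acceptance probabilities at $0$ and $cf$ differ by at most $\delta+Cc\le9\delta$. ∎

## Appendix 3

### C.1. *Preliminaries*

Write $d_{\rm TV}$ for total variation, and define $d_H$ by $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $d_{\rm TV}^2\le d_H^2\le{\rm KL}$, where KL is the Kullback–Leibler divergence. Let $e_j$ be the $j$th coordinate vector of $R^M$.

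Ball (1989) proved that a section of $[-1/2,1/2]^M$ by a linear subspace of codimension $N$ has volume at most $2^{N/2}$. The same bound holds for affine subspaces, because the volume of parallel sections is an even log-concave function of the displacement.

**LEMMA C1** *Let $N<M$ and $\mu$ be positive integers. There are random vectors $\theta^0,\theta^1,\dots,\theta^M$ in $[-2,2]^M$ with the following property. If $\mathsf A(\theta)$ is the vector of answers given by any deterministic scheme of $N$ sequential linear queries to $\theta\in R^M$, then*
$$\frac1M\sum_{j=1}^Md_{\rm TV}\{\mathsf A(\theta^0),\mathsf A(\theta^j+\mu e_j)\}\le26\mu(N/M)^{1/2}.$$

Step 2 of the proof is the argument of Bar-Yossef et al. (2004). Step 1 replaces their count of communicated bits.

*Proof* By Gram–Schmidt, replacing redundant queries by new directions, we may take the queries orthonormal. For an answer vector $y$, they form the rows of an $N\times M$ matrix $A(y)$, whose row $t$ depends only on $y_1,\dots,y_{t-1}$.

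Let $U,U'$ be uniform on $[-1/2,1/2]^M$ and $s,s'$ uniform on $\{\pm1/2\}^M$, all independent. Then $\xi=U+s$ and $\xi'=U'+s'$ are uniform on $[-1,1]^M$. Set $\theta^0=\xi-\xi'$, and obtain $\theta^j$ from $\theta^0$ by changing coordinate $j$ to $U_j-U_j'$.

Run the scheme on $\xi-\xi'$ and record $(z,z')=(A\xi,A\xi')$, which determines the answers $z-z'$. Whenever $\xi$ and $\xi'$ are independent with densities $\pi$ and $\pi'$, the record has density
$$\pi_A(z)\,\pi'_A(z'),\qquad A=A(z-z'),\qquad\pi_A(z)=\int_{\{x:Ax=z\}}\pi. \tag{15}$$
To see this, extend the scheme to $M$ orthonormal queries. Each query rotates the remaining coordinates of $\xi$ and $\xi'$ by a matrix determined by the earlier answers. By Fubini's theorem the resulting change of variables preserves Lebesgue measure. Integrating out the last $2(M-N)$ coordinates gives (15).

*Step 1: the information in the record.* Let $Q$ be the law of the record and $f$ its density. For a fixed $A$ with orthonormal rows, let $g=\pi_A$, where $\pi$ is uniform on $[-1,1]^M$. Then $g$ is even and log-concave, and $g\le1$ by Ball's theorem. So $g\{(z+y)/2\}\ge g(z)^{1/2}g(y)$. By Jensen's inequality and Hoeffding's lemma,
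$$g(z)^{1/2}e^{|z|^2/4}\le\int g\Big(\frac{z+y}2\Big)e^{z^{\rm T}(z+y)/4}dy=2^NEe^{z^{\rm T}A\xi/2}\le2^Ne^{|z|^2/8}.$$
This bound holds at every $z$ and for every $A$. Hence (15) gives $\int f^{1/2}\le(32\pi)^N$.

Given $(s,s')$, the density of the record is at most $2^N$, by (15) and Ball's theorem. The mutual information $\mathcal I$ between $(s,s')$ and the record therefore satisfies
$$\mathcal I\le N\log2+2E\log f^{-1/2}(z,z')\le N\log2+2\log\int f^{1/2}\le10N .$$
Let $\mathcal I_j$ be the information between $(s_j,s_j')$ and the record. These pairs are independent, so $\sum_j\mathcal I_j\le\mathcal I\le10N$.

*Step 2: from unit shifts to a shift of size $\mu$.* Fix $j$. For real $u,v$, let $Q_{u,v}$ be the law of the record when $(s_j,s_j')$ is replaced by $(u-1/2,v-1/2)$. Since $\mathcal I_j$ is the average of ${\rm KL}(Q_{u,v},Q)$ over $u,v\in\{0,1\}$,
$$d_H(Q_{0,0},Q)\le2\mathcal I_j^{1/2},\qquad d_H(Q_{0,0},Q_{1,1})\le4\mathcal I_j^{1/2}.$$

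Adding $te_j$ to both $\xi$ and $\xi'$ leaves the queries unchanged. Thus the bijection that adds $tA(z-z')e_j$ to both $z$ and $z'$ carries $Q_{u,v}$ to $Q_{u+t,v+t}$, for all $u,v$. Bijections preserve $d_H$, so the triangle inequality gives
$$d_H(Q_{0,0},Q_{\mu,\mu})\le4\mu\mathcal I_j^{1/2}.$$

By (15), $Q_{u,v}$ has a density of the form $F_u(z,z')G_v(z,z')$. Integrating the inequality
$$(F_0F_\mu)^{1/2}(G_0+G_\mu)\ge2(F_0G_0F_\mu G_\mu)^{1/2}$$
yields
$$d_H^2(Q_{0,0},Q_{\mu,0})+d_H^2(Q_{0,\mu},Q_{\mu,\mu})\le2d_H^2(Q_{0,0},Q_{\mu,\mu}).$$
Consequently $d_H(Q,Q_{\mu,0})\le(2+4\sqrt2\mu)\mathcal I_j^{1/2}\le8\mu\mathcal I_j^{1/2}$.

Under $Q$ and $Q_{\mu,0}$, the vector $z-z'$ has the laws of $\mathsf A(\theta^0)$ and $\mathsf A(\theta^j+\mu e_j)$, respectively. Averaging over $j$ and using the Cauchy–Schwarz inequality gives the bound $8\mu(10N/M)^{1/2}$. ∎

### C.2. *Proof of the lower bound in* (4)

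Take $M=M_*$ and $\mu=\lfloor\kappa(M/N)^{1/2}\rfloor$. If $\mu=0$, the first term of (4) is at most $CM^{-p}/\kappa=O(r_n)$, and Lemma B2 suffices. Assume $\mu\ge1$, so that $N<M$. Put
$$m_\theta=\kappa M^{-p}\sum_i\theta_iH_i,\qquad c=\kappa\mu M^{-p}.$$
Then $c$ has the order of the first term of (4). By (8), for small $\kappa$ and every $\theta\in[-2,2]^M$, we have $m_\theta\in\mathcal H_0$ and $m_\theta+c1_{x_j}\in\mathcal H_1(c)$. Indeed, both functions are bounded by $3\kappa$.

Fix a sequential test. Let $P_0$, $P_j'$ and $P_j$ be the joint laws of the design, the seed and the answers when $m$ is, respectively,
$$m_{\theta^0},\qquad m_{\theta^j+\mu e_j},\qquad m_{\theta^j+\mu e_j}+cR_j=m_{\theta^j}+c1_{x_j}.$$
Let $\Pi$ now be the projection on the span of the queries made. Put $u=Nn/(\delta M^2)$, and let $E_j$ be the event that the test accepts and $|\Pi R_j(\mathbf X)|^2\le u$. We follow the probability of $E_j$ through the three laws.

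First, the vectors $R_j(\mathbf X)$ are orthogonal and $\Pi$ has rank at most $N$. Outside the event in (9), $\sum_j|\Pi R_j(\mathbf X)|^2\le Nn/M$, so at most $\delta M$ of these terms exceed $u$. Hence
$$M^{-1}\sum_jP_0(E_j)\ge P_0({\rm accept})-2\delta .$$

Second, given the design, the seed and the errors, the test is a deterministic scheme of $N$ linear queries to $\theta$. Lemma C1 gives
$$M^{-1}\sum_jP_j'(E_j)\ge M^{-1}\sum_jP_0(E_j)-26\kappa .$$

Third, fix $j$ and condition on the design, the seed and $\theta^j$. Halt the test just before any query that would make $|\Pi R_j(\mathbf X)|^2$ exceed $u$. The halted record determines $E_j$. Orthonormalise its queries, omitting redundant ones. Given the past, the answer to query $a_t$ is then normal with mean $a_t^{\rm T}m(\mathbf X)$ and variance $\sigma^2$.

By the chain rule, the divergence between the halted records under $P_j'$ and $P_j$ is
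$$\frac{c^2}{2\sigma^2}E\sum_t\{a_t^{\rm T}R_j(\mathbf X)\}^2\le\frac{c^2u}{2\sigma^2}\le\frac{\kappa^4nM^{-2p-1}}{2\delta\sigma^2}\le\frac{\kappa^4}{2\delta\sigma^2}.$$
Thus $P_j(E_j)\ge P_j'(E_j)-C\kappa^2$.

Combining the three steps, for small $\kappa$,
$$M^{-1}\sum_jP_j({\rm accept})\ge P_0({\rm accept})-2\delta-26\kappa-C\kappa^2\ge P_0({\rm accept})-9\delta .$$
This completes the proof of Theorem 2.1. ∎
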